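\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Autonomous Spectral Representation for Partially Asymmetric Spherical Sherrington--Kirkpatrick Dynamics, with Error Bounds Uniform in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider spherical Sherrington--Kirkpatrick dynamics with a random signal, where the couplings $J^{jk}$ and $J^{kj}$ have any correlation $\tau\in(-1,1)$ and finite fourth moments. For independent Gaussian couplings, MacLaurin and Vilanova described the large-$N$ limit on bounded time intervals by autonomous equations indexed by the unit circle. We give an autonomous spectral system for every $\tau\in(-1,1)$. It is indexed by two frequencies and reduces to theirs at $\tau=0$.

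We prove that this system approximates the $N$-dimensional diffusion with an error of the optimal order $N^{-1/2}$, uniformly over all times $t\ge0$ and at every coupling strength. The same rate holds for Lipschitz statistics of the empirical law of the trajectories on any time window of fixed length. We assume that the noise amplitude $\sigma_t$ is bounded, and either that it is bounded away from zero, or that the signal is present and $\sigma_t^2=O(1/\log t)$. For constant nonzero noise it follows that, from any initial state, arbitrarily weak asymmetry removes aging, as predicted by Crisanti and Sompolinsky.
\end{abstract}

\noindent\textbf{Keywords:} spin glass dynamics; elliptic random matrix; spectral representation; universality.

\section{Introduction}

In random models of neural networks and ecosystems, the influence of one unit on another is usually correlated with the reverse influence without being equal to it. The two extreme cases are well studied. Symmetric couplings lead to gradient dynamics, which in the spherical model age at low temperature \cite{CD,BDG}. Independent couplings lead to an effective single-site equation with no retarded self-interaction \cite{SCS,BG}. Between these extremes there is no Hamiltonian, the coupling matrix is not normal, and the single-site equation has a memory term.

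We study this intermediate regime on the sphere $\mathcal S^N=\{z\in\R^N:|z|^2=N\}$. Let $M=N^{-1/2}(J^{jk})_{j,k\le N}$, where $J^{jk}$ and $J^{kj}$ have correlation $\tau\in(-1,1)$, and let $\Pi_z$ be the orthogonal projection onto $z^\perp$. For $\beta>0$, $q\ge0$ and a signal $X$ uniform on $\mathcal S^N$, the dynamics are
\begin{equation}\label{eq:sde}
dZ_t=\Pi_{Z_t}(qX+\beta MZ_t)\,dt-\frac{N-1}{2N}\sigma_t^2Z_t\,dt+\sigma_t\Pi_{Z_t}\,dW_t ,
\end{equation}
where $W$ is a standard Brownian motion in $\R^N$. The solution stays on $\mathcal S^N$. The main observables are the interaction and the signal overlap,
\[
A^N_t=N^{-1}\ip{Z_t}{MZ_t},\qquad C^N_t=N^{-1}\ip{Z_t}{X}.
\]

\subsection*{Relation to previous work}

Our starting point is the paper of MacLaurin and Vilanova \cite{MV}, which treats \eqref{eq:sde} with independent Gaussian couplings. They prove convergence of the empirical measure on a fixed time interval, without a rate. They embed the limit in a stationary chain of replicas, and Fourier analysis in the replica index gives closed equations for the limits of $A_t^N$ and $C_t^N$. The idea of a replica chain and of a spectral variable on the circle is theirs.

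The spherical model with partial asymmetry was introduced by Crisanti and Sompolinsky \cite{CS}. They argued from the mean-field equations that any asymmetry destroys the spin-glass phase at positive temperature; see \cite{GL} for a recent study of those equations. Rigorous mean-field limits go back to Ben Arous and Guionnet \cite{BG}. Universality on bounded time intervals is proved for related models in \cite{DLZ,DG}, and Arnese and Hu \cite{AH} obtain quantitative propagation of chaos for asymmetric Langevin dynamics with independent couplings. Auffinger and Biswas \cite{AB} derive and analyze the limit of two symmetric spin glasses coupled nonreciprocally to each other, a model in which aging survives.

Errors at finite $N$ over long times are studied by Chen, Giapitzakis and Shen \cite{CGS}. They follow discrete-time Langevin dynamics in a spiked Wigner model for polynomially many steps, with error $N^{-1/2+\epsilon}$. As in \cite{CD,BDG,CGS}, we use the fact that the dynamics are linear once a scalar multiplier is known. Those works then diagonalize a symmetric matrix, which we cannot do.

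For linear equations driven by a nonnormal random matrix, the relevant object is a product of two resolvents. Its limiting trace was computed by Mehlig and Chalker \cite{MC}, and rigorously by Erd\H{o}s, Kr\"uger and Renfrew \cite{EKR1,EKR2}. We need the diagonal entries with error $N^{-1/2}$ under a fourth moment condition, and derive this version from a theorem of O'Rourke and Renfrew \cite{OR}. The tridiagonal operator that we use to describe the limit is familiar from the Fock space models of free probability \cite{VDN}.

\subsection*{Contribution of this paper}

We strengthen Theorems 2.1 and 2.3 of \cite{MV} in three ways. The limit theorem and the spectral representation are extended from $\tau=0$ to all $\tau\in(-1,1)$. The couplings need only four moments (slightly more for almost sure convergence). Under condition (S) below on the noise, the error is of the optimal order $N^{-1/2}$, uniformly in $t\in[0,\infty)$ and for every $\beta$. We also identify the replicas, which are auxiliary in \cite{MV}, as the limits of the fields $P_n(M)Z_t$, where the $P_n$ are Chebyshev polynomials.

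Uniformity in time is the main difficulty. A direct Gronwall estimate involves the top eigenvalue of $(M+M^T)/2$, which is about $\sqrt{2(1+\tau)}$. This is larger than the right edge $1+\tau$ of the spectrum of $M$, so the estimate is useless for large $\beta$. We use two other facts. First, explicit Lyapunov functions show that time averages of the spherical multiplier exceed $\beta(1+\tau)$ by a fixed amount. Second, the difference between $Z_t$ and its linear approximation is essentially a superposition of Gaussian vectors on which the quadratic form of $M$ is bounded by $1+\tau$, up to a small error.

Section 2 contains the results and Section 3 discusses their sharpness. The limit theorem is proved in Section 4, and the spectral representation in Section 5.

\medskip\noindent\textit{Notation:} We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm \emph{conditionally on $J$}. Constants $K,c>0$ are deterministic and may change from line to line. They may depend on the model and on the parameters $p,k,T$ below, but never on $N$ or on time. We put $\mathbb S^1=(-\pi,\pi]$ and $\omega=1+\tau$.

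\section{Outline of Model and Main Results}

We make two assumptions.
\begin{itemize}
\item[(J)] The pairs $(J^{jk},J^{kj})_{1\le j<k}$ are iid, with centered components of variance one and correlation $\tau\in(-1,1)$. The entries $J^{jj}$ are iid, centered and independent of these pairs. All entries have finite fourth moments.
\item[(S)] The function $\sigma$ is deterministic, continuous and bounded, and either
\[
\text{(a)}\quad\inf_{t\ge0}\sigma_t^2>0,\qquad\text{or}\qquad\text{(b)}\quad q>0\ \text{ and }\ \sup_{t\ge0}\sigma_t^2\log(2+t)<\infty .
\]
\end{itemize}
Case (b) includes zero noise and logarithmic annealing. On a bounded time interval it is no restriction when $q>0$, since $\sigma$ can be cut off afterwards.

Let $\tilde X,\tilde Z$ be standard Gaussian vectors in $\R^N$, with $J,\tilde X,\tilde Z,W$ independent, and fix $\tilde q\in[0,1]$. As in \cite{MV}, set
\begin{equation}\label{eq:init}
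X=\sqrt N\frac{\tilde X}{|\tilde X|},\qquad Z_0=\sqrt N\,\frac{\tilde qX+\sqrt{1-\tilde q^2}\,\tilde Z}{|\tilde qX+\sqrt{1-\tilde q^2}\,\tilde Z|}.
\end{equation}
By a \emph{general initial condition} we mean any $Z_0\in\mathcal S^N$ such that $W$ is independent of $(J,\tilde X,\tilde Z,Z_0)$. It may depend on $J$ and $X$ in an arbitrary way.

The limit is a chain of replicas on the half-line. Let $(x^n,\eta^n)_{n\ge0}$ be standard normal variables and $(W^n)_{n\geq 0}$ Brownian motions, all independent. Put $z^{-1}\equiv0$ and, for $n\ge0$,
\begin{equation}\label{eq:chain}
\begin{gathered}
dz^n_t=\big(qx^n+\beta z_t^{n+1}+\beta\tau z_t^{n-1}-\lambda_tz^n_t\big)dt+\sigma_t\,dW^n_t,\qquad z_0^n=\tilde qx^n+\sqrt{1-\tilde q^2}\,\eta^n,\\
\lambda_t=\beta\,\E[z_t^0z_t^1]+q\,\E[z^0_tx^0]+\sigma_t^2/2 .
\end{gathered}
\end{equation}
We require $\sup_n\E[(z_t^n)^2]$ to be locally bounded in $t$. Define polynomials by
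\[
P_{-1}=0,\qquad P_0=1,\qquad \zeta P_n(\zeta)=P_{n+1}(\zeta)+\tau P_{n-1}(\zeta).
\]
Fix $T>0$ and an integer $k\ge1$. On $\R\times\mathcal C([0,T],\R^{k+1})$, with the supremum norm, let $\xi_t$ be the law of $(x^0,(z^n_{t+\cdot})_{0\le n\le k})$, and let
\[
\hat\mu^N_t=\frac1N\sum_{j=1}^N\delta_{\left(X^j,\ ((P_n(M)Z_{t+\cdot})^j)_{0\le n\le k}\right)} .
\]
The components $n=0$ and $n=1$ are the spin and the interaction field $MZ$.

\begin{theorem}\label{thm:limit}
The chain \eqref{eq:chain} has a unique solution, which is centered Gaussian. Under (J) and (S) there are events $\mathcal G_N$ and random variables $\epsilon_N$, determined by $J$, such that almost surely $\mathcal G_N$ holds for all large $N$,
\[
\E\big[\epsilon_N^2\one_{\mathcal G_N}\big]\le K/N,
\]
and the following statements hold for every $p\in[2,\infty)$.
\begin{itemize}
\item[(i)] For the initial condition \eqref{eq:init}, on $\mathcal G_N$, for all $t\ge0$ and all $1$-Lipschitz functions $F$,
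\begin{equation}\label{eq:main}
\big\|\hat\mu_t^N(F)-\xi_t(F)\big\|_p\le K\epsilon_N .
\end{equation}
If the couplings have a finite moment of order greater than four, then $\hat\mu^N_t\to\xi_t$ weakly, almost surely, for each $t$.
\item[(ii)] In case (a), \eqref{eq:main} holds for every general initial condition, with $\epsilon_N+e^{-ct}$ in place of $\epsilon_N$.
\end{itemize}
\end{theorem}

We turn to the spectral system. For $\theta\in\mathbb S^1$ put
\[
\zeta_\theta=e^{i\theta}+\tau e^{-i\theta},\qquad \varphi(\theta)=1-\tau e^{-2i\theta}.
\]
The unknowns are continuous periodic complex functions $m_t(\theta)$ and $\mathcal K_t(\theta,\theta')$, with
\begin{equation}\label{eq:spec}
\begin{aligned}
\partial_tm_t(\theta)&=(\beta\zeta_\theta-\lambda_t)m_t(\theta)+q, & m_0&=\tilde q,\\
\partial_t\mathcal K_t(\theta,\theta')&=\big(\beta\zeta_\theta+\beta\overline{\zeta_{\theta'}}-2\lambda_t\big)\mathcal K_t(\theta,\theta')+qm_t(\theta)+q\overline{m_t(\theta')}+\sigma_t^2,\quad & \mathcal K_0&=1 .
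\end{aligned}
\end{equation}
The system is closed by $\lambda_t=\beta A_t+qC_t+\sigma_t^2/2$ and
\begin{align}
C_t&=\re\frac1{2\pi}\int_{\mathbb S^1}\varphi(\theta)m_t(\theta)\,d\theta,\label{eq:C}\\
A_t&=(1+\tau)\re\bigg\{\frac1{2\pi}\int_{\mathbb S^1}\cos\theta\,|\varphi(\theta)|^2\mathcal K_t(\theta,\theta)\,d\theta\notag\\
&\hspace{30mm}-\frac{\tau^3}{4\pi^2}\iint_{\mathbb S^1\times\mathbb S^1}\frac{\varphi(\theta)\overline{\varphi(\theta')}\,e^{i\theta'}}{1-\tau^2e^{i(\theta'-\theta)}}\,\mathcal K_t(\theta,\theta')\,d\theta\,d\theta'\bigg\}.\label{eq:A}
\end{align}

\begin{lemma}\label{lem:spec}
For $\tau\in(-1,1)$ and continuous $\sigma$, the system \eqref{eq:spec}--\eqref{eq:A} has a unique solution on $[0,\infty)$.
\end{lemma}

\begin{theorem}\label{thm:spec}
For all $t\ge0$, $\E[z^0_tz^1_t]=A_t$ and $\E[z_t^0x^0]=C_t$. Under (J) and (S), for the initial condition \eqref{eq:init} and every $p\in[2,\infty)$, on $\mathcal G_N$,
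\[
\sup_{t\ge0}\Big(\|A^N_t-A_t\|_p+\|C^N_t-C_t\|_p\Big)\le K\epsilon_N .
\]
In case (a), for every general initial condition, the error at time $t$ is at most $K(\epsilon_N+e^{-ct})$.
\end{theorem}

For constant noise the long-time limit is explicit. For $\re\lambda>\beta\omega$, let $w(\lambda)$ be the solution of $\beta(w+\tau/w)=\lambda$ with $|w|>1$, and put
\[
U(\lambda)=\frac1{\beta^2(|w(\lambda)|^2-1)},\qquad \Theta(\lambda)=\frac1{2\pi}\int_\R U(\lambda+iy)\,dy .
\]

\begin{corollary}\label{cor:stat}
Assume (J), and let $\sigma$ be constant with $(q,\sigma)\ne(0,0)$. The equation $q^2U(\lambda)+\sigma^2\Theta(\lambda)=1$ has a unique real solution $\lambda_*>\beta\omega$. Put
\[
C_*=\frac q{\beta w(\lambda_*)},\qquad A_*=\frac{\lambda_*-qC_*-\sigma^2/2}\beta .
\]
There is a function $Q_*$ with $|Q_*(s)-q^2U(\lambda_*)|\le Ke^{-cs}$ such that, on $\mathcal G_N$, for all $s,t\ge0$,
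\[
\|A_t^N-A_*\|_p+\|C^N_t-C_*\|_p+\big\|N^{-1}\ip{Z_t}{Z_{t+s}}-Q_*(s)\big\|_p\le K(\epsilon_N+e^{-ct}).
\]
This holds for the initial condition \eqref{eq:init} and, if $\sigma\neq0$, for every general initial condition.
\end{corollary}

\section{Discussion}

For $\tau=0$ the double integral in \eqref{eq:A} vanishes, and \eqref{eq:spec} closes on the diagonal. The functions $\mathcal K_t(\theta,\theta)$ and $\re m_t(\theta)$ are then the quantities $\mathcal K_{11}+\mathcal K_{22}$ and $\mathcal K_{13}+\mathcal K_{24}$ of \cite{MV}. Also $z^1$ is then independent of $(x^0,\eta^0,W^0)$ and has the covariance of $z^0$, so that $\xi_0$ with $k=1$ is the limit law of \cite{MV}. Both theorems of that paper are thus special cases. For $\tau=0$, Corollary \ref{cor:stat} gives
\[
\lambda_*^2=\beta^2+\Big(\sigma^2/4+\sqrt{\sigma^4/16+q^2}\Big)^2,\qquad C_*=q/\lambda_* .
\]
For $q=0$, $\sigma\ne0$ and any $\tau\in(-1,1)$, the corollary shows that correlations decay exponentially, up to $O(\epsilon_N)$, on a time scale independent of $N$ and of the initial state. This confirms the prediction of \cite{CS}. It is in contrast with the low-temperature aging at $\tau=1$ \cite{BDG}, a case that we do not treat.

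\subsection{Sharpness}

\emph{The rate is optimal.} The vector $Z_0$ in \eqref{eq:init} is uniform on $\mathcal S^N$. Hence, with $M_s=(M+M^T)/2$, almost surely
\[
N\operatorname{Var}(A_0^N\mid J)=\frac{2N}{N+2}\Big(N^{-1}\Tr M_s^2-(N^{-1}\Tr M_s)^2\Big)\longrightarrow1+\tau>0 .
\]

\emph{Assumption (S) cannot simply be dropped.} Take $q=0$, $\sigma\equiv0$ and independent standard Gaussian couplings. Then $\beta\int_0^tA^N_s\,ds=\log(|e^{\beta tM}Z_0|/\sqrt N)$, so the time average of $A^N$ tends to the largest real part $\ell_N$ of an eigenvalue of $M$. In \eqref{eq:spec} one finds $\exp(2\beta\int_0^tA_s\,ds)=\frac1{2\pi}\int e^{2\beta t\cos\theta}d\theta$, so the time average of $A$ tends to $1$. Thus $\sup_t\|A^N_t-A_t\|_p\ge|\ell_N-1|$. By \cite{CESX}, $\ell_N-1$ is asymptotic in probability to $\sqrt{\log N/(8N)}$.

\emph{The second frequency.} For $\tau=0$, and for symmetric couplings, the limit of $N^{-1}\Tr f_1(M)f_2(M)^T$ for real polynomials has the form $\int f_1\bar f_2\,d\nu$ with $\nu$ a positive measure. This underlies the one-variable representations. For $0<|\tau|<1$ there is no such measure on $\mathbb C$; compare \cite{IW}. Indeed, by \eqref{eq:calc} below the $P_n$ would be orthonormal in $L^2(\nu)$. For $n\ge1$, the projection of $\bar\zeta P_n$ onto the polynomials would be $P_{n-1}+\tau P_{n+1}$. This has the same norm as $\zeta P_n$, so it would equal $\bar\zeta P_n$. Hence $(\bar\zeta-\tau\zeta)P_n=(1-\tau^2)P_{n-1}$ almost everywhere. The cases $n=1,2$ give $P_2=P_1^2$, that is, $\tau=0$.

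\section{Proof of Theorem \ref{thm:limit}}

We first construct the limit and show that its multiplier stays, on average, to the right of the spectrum. We then estimate analytic functions of $M$, and prove the theorem for a linear Gaussian system. The last step compares that system with \eqref{eq:sde}.

\subsection{The limiting law}

Let $\chi(w)=w+\tau/w$. For $r\ge1$, let $\mathcal E_r$ be the closed region bounded by the ellipse $\{\chi(w):|w|=r\}$. Its rightmost point is $\chi(r)$, and $\chi$ maps $\{|w|>r\}$ bijectively onto its complement. On $\ell^2(\mathbb N_0)$, with basis $(e_n)$ and shift $Se_n=e_{n+1}$, put $L=S+\tau S^*$. For real $v$,
\begin{equation}\label{eq:diss}
\ip v{Lv}=\omega\sum_{n\ge0}v_nv_{n+1}\le\omega|v|^2 .
\end{equation}
For $|w|>1$ the operator $\chi(w)-L=w(1-\tau S^*/w)(1-S/w)$ is invertible, and
\begin{equation}\label{eq:resL}
(\chi(w)-L)^{-1}e_0=\sum_{n\ge0}w^{-n-1}e_n .
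\end{equation}

Let $\mathcal H=\R^2\oplus L^2(\R_+)$. We consider functions $f$ that are holomorphic near some $\mathcal E_r$, take values in $\mathbb C$ or in the complexification of $\mathcal H$, and are real on the real axis. Write $[f]_r=\max_{\mathcal E_r}|f|$ and $\hat f=f(L)e_0$. Thus $\hat f$ is a square-summable sequence in $\R$ or $\mathcal H$, and \eqref{eq:diss} applies to it. We have $\widehat{\zeta f}=L\hat f$ and $\hat P_n=e_n$. By Cauchy's formula and \eqref{eq:resL},
\begin{equation}\label{eq:coef}
\hat f_n=\frac1{2\pi}\int_{\mathbb S^1}f(\chi(w))(1-\tau w^{-2})w^{-n}\,d\theta\quad(w=re^{i\theta}),\qquad|\hat f_n|\le2r^{-n}[f]_r .
\end{equation}
Suppose that $f$ is entire. Then $f=\sum_{n\ge0}\hat f_nP_n$ locally uniformly, because $\sum_nw^{-n-1}P_n(\zeta)=(\chi(w)-\zeta)^{-1}$ for large $|w|$. The integral in \eqref{eq:coef} also defines $\hat f_n$ for $n<0$, and
\begin{equation}\label{eq:reflect}
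\hat f_{-1}=0,\qquad\hat f_{-n-2}=-\tau^{n+1}\hat f_n\quad(n\ge0).
\end{equation}
This is clear for $\tau=0$. Otherwise it holds because $f(\chi(w))(w-\tau/w)=\sum_{n\in\mathbb Z}\hat f_nw^{n+1}$ changes sign under $w\mapsto\tau/w$. Finally, $P_n(\chi(w))=\sum_{l=0}^n\tau^lw^{n-2l}$ gives $[P_n]_r\le r^n/(1-|\tau|)$.

Given a continuous real function $\lambda$, define the entire functions
\begin{equation}\label{eq:Psi}
\begin{gathered}
\phi_{t,s}(\zeta)=\exp\Big(\beta(t-s)\zeta-\int_s^t\lambda_u\,du\Big),\qquad a_t=\tilde q\phi_{t,0}+q\int_0^t\phi_{t,s}\,ds,\\
\Psi_t=\Big(a_t,\ \sqrt{1-\tilde q^2}\,\phi_{t,0},\ (\sigma_s\phi_{t,s}\one_{s\le t})_{s\ge0}\Big).
\end{gathered}
\end{equation}
For $h=(h_1,h_2,h_3)\in\mathcal H$ put $g^n(h)=h_1x^n+h_2\eta^n+\int h_3\,dW^n$.

\begin{lemma}\label{lem:chain}
There is a unique continuous $\lambda:[0,\infty)\to\R$ with
\begin{equation}\label{eq:fixed}
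\lambda_t=\beta\ip{\hat\Psi_t}{L\hat\Psi_t}+q\ip{\hat a_t}{e_0}+\sigma_t^2/2 .
\end{equation}
It satisfies $|\hat\Psi_t|=1$ and $|\lambda_t|\le2\beta+q+\sigma_t^2/2$. The unique solution of \eqref{eq:chain} is
\begin{equation}\label{eq:zn}
z^n_t=\sum_{l\ge0}g^l\big((\widehat{P_n\Psi_t})_l\big).
\end{equation}
\end{lemma}

\begin{proof}
For $t,\lambda,\lambda'$ in bounded sets, the right-hand sides of \eqref{eq:fixed} for $\lambda$ and $\lambda'$ differ by at most $K\int_0^t|\lambda-\lambda'|$. Picard iteration gives a unique maximal solution, which continues as long as it is bounded. Differentiating \eqref{eq:Psi} gives
\begin{equation}\label{eq:mass}
\frac d{dt}|\hat\Psi_t|^2=2\beta\ip{\hat\Psi_t}{L\hat\Psi_t}+2q\ip{\hat a_t}{e_0}+\sigma_t^2-2\lambda_t|\hat\Psi_t|^2=2\lambda_t\big(1-|\hat\Psi_t|^2\big).
\end{equation}
Hence $|\hat\Psi_t|\equiv1$. This gives the bound on $\lambda$, and so global existence.

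For any prescribed continuous $\lambda$, the process \eqref{eq:zn} solves the linear equations in \eqref{eq:chain}, by the stochastic Fubini theorem and the recursion for $P_n$. It is the only solution, by Gronwall's inequality for the supremum over $n$ of the $L^2$ norms. It satisfies
\begin{equation}\label{eq:cov}
\E[z_t^0z_t^1]=\ip{\hat\Psi_t}{L\hat\Psi_t},\qquad\E[z^0_tx^0]=\ip{\hat a_t}{e_0}.
\end{equation}
Any solution of \eqref{eq:chain} is continuous in $L^2$, so its multiplier is continuous. Self-consistency is therefore equivalent to \eqref{eq:fixed}.
\end{proof}

For real $\mu>\beta\omega$, \eqref{eq:resL} and Plancherel's theorem give
\[
U(\mu)=|(\mu-\beta L)^{-1}e_0|^2,\qquad\Theta(\mu)=\int_0^\infty e^{-2\mu t}|e^{\beta tL}e_0|^2\,dt .
\]
Both functions are continuous and strictly decreasing, and vanish at infinity. Both tend to infinity as $\mu\downarrow\beta\omega$. For $U$ this is clear. For $\Theta$, apply \eqref{eq:reflect} and Parseval's identity to $f(\zeta)=e^{\beta t\zeta}$:
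\[
|e^{\beta tL}e_0|^2\ge\frac12\sum_{n\in\mathbb Z}\hat f_n^2\ge\frac{(1-|\tau|)^2}{4\pi}\int_{\mathbb S^1}e^{2\beta\omega t\cos\theta}d\theta,\qquad\text{so}\qquad\Theta(\mu)\ge\frac{(1-|\tau|)^2}{4\sqrt{\mu^2-\beta^2\omega^2}} .
\]
We may therefore fix $\mu>\beta\omega$ such that
\begin{equation}\label{eq:mu}
\Theta(\mu)\inf_t\sigma_t^2>1\quad\text{in case (a)},\qquad q^2U(\mu)>1\quad\text{in case (b)}.
\end{equation}
We then fix $r>1$ so close to $1$ that
\[
\gamma:=\tfrac14\big(\mu-\beta\chi(r^4)\big)>0 .
\]

\begin{lemma}\label{lem:gap}
For all $0\le s\le t$, $\int_s^t(\mu-\lambda_u)\,du\le K$. Consequently
\begin{equation}\label{eq:decay}
[\phi_{t,s}]_{r^4}\le Ke^{-4\gamma(t-s)},\qquad[\Psi_t]_{r^4}\le K .
\end{equation}
\end{lemma}

\begin{proof}
It is enough to find a bounded function $y$ with $y_0\ge0$ and
\[
\dot y_t\ge\nu(\mu-\lambda_t)y_t+b,\qquad\text{where }\nu\in\{1,2\},\ b>0 .
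\]
Indeed, such a $y$ is nonnegative. Since $\lambda$ is bounded, for small $\kappa>0$ we have $\frac d{dt}\log(y_t+\kappa)\ge\nu(\mu-\lambda_t)$, and we integrate. Let $B=\beta L-\mu$. By \eqref{eq:diss}, $\|e^{tB}\|\le e^{-4\gamma t}$.

In case (a), let $H=\int_0^\infty e^{tB^*}e^{tB}dt$, so that $B^*H+HB=-I$ and $\ip{e_0}{He_0}=\Theta(\mu)$. Take $y_t=\int_0^t\sigma_s^2\ip{\hat\phi_{t,s}}{H\hat\phi_{t,s}}\,ds$. Since $\int_0^t\sigma_s^2|\hat\phi_{t,s}|^2ds\le|\hat\Psi_t|^2=1$, this is bounded, and
\[
\dot y_t\ge2(\mu-\lambda_t)y_t-1+\sigma_t^2\Theta(\mu).
\]

In case (b), let $u=-B^{-1}e_0$, $v=-(B^*)^{-1}u$ and $y_t=\ip v{\hat a_t}$. Then $\ip v{e_0}=|u|^2=U(\mu)$, so $y_0=\tilde q|u|^2\ge0$. Since $|\hat a_t|\le1$, the function $y$ is bounded, and
\[
\dot y_t=(\mu-\lambda_t)y_t-\ip u{\hat a_t}+q|u|^2\ge(\mu-\lambda_t)y_t+|u|(q|u|-1).
\]
In both cases \eqref{eq:mu} provides $b>0$.
\end{proof}

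\subsection{Analytic functions of the coupling matrix}

We use the following result \cite[Theorem 2.10]{OR}. Under (J), for each $\delta>0$ there is $c>0$ such that, almost surely for all large $N$, the least singular value of $M-\zeta$ is at least $c$ for all $\zeta$ with $\operatorname{dist}(\zeta,\mathcal E_1)\ge\delta$. Put $R(w)=(\chi(w)-M)^{-1}$. For a suitable constant $K_0$, the event
\[
\mathcal G_N=\{R(w)\text{ exists and }\|R(w)\|\le K_0\text{ for all }|w|\ge r\}
\]
therefore holds almost surely for all large $N$. On $\mathcal G_N$ define, with $w=re^{i\theta}$ and $w'=re^{i\theta'}$,
\[
\Delta_j=\iint\Big|\big(R(w)R(w')^T\big)_{jj}-\frac1{ww'-1}\Big|\,d\theta\,d\theta',\qquad\epsilon_N=N^{-1/2}+\frac1N\sum_{j=1}^N\Delta_j .
\]
Note that $\epsilon_N\le K$. For $\mathcal H$-valued $f$ we regard $f(M)$ as an operator from $\mathcal H\otimes\R^N$ to $\R^N$. Since $\sum_{n\geq 0}(ww')^{-n-1}=(ww'-1)^{-1}$, Cauchy's formula on $\partial\mathcal E_r$ and \eqref{eq:resL} give, on $\mathcal G_N$,
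\begin{equation}\label{eq:calc}
\|f(M)\|\le K[f]_r,\qquad\big|\big(f_1(M)f_2(M)^T\big)_{jj}-\ip{\hat f_1}{\hat f_2}\big|\le K\Delta_j[f_1]_r[f_2]_r .
\end{equation}
In particular $\|M\|\le K$.

\begin{lemma}\label{lem:rmt}
If $p\ge2$ and the couplings have finite moments of order $2p$, then $\E[\epsilon_N^p\one_{\mathcal G_N}]\le KN^{-p/2}$.
\end{lemma}

\begin{proof}
We may assume that $N$ is large. Write $V\approx V'$ if $\E[\one_{\mathcal G_N}|V-V'|^p]\le KN^{-p/2}$. Call an event \emph{typical} if its complement in $\mathcal G_N$ has probability at most $KN^{-p/2}$. For variables bounded on $\mathcal G_N$, it suffices to check $\approx$ on a typical event.

Fix $j$. Let $\mathbf a,\mathbf b\in\R^{N-1}$ be the $j$th row and column of $M$ without the diagonal entry. Let $R^{(j)}$ be the resolvent of the minor with this row and column removed; it is independent of $(\mathbf a,\mathbf b,M_{jj})$. If $R_{jj}\ne0$, then $R^{(j)}$ exists, and for $l,l'\ne j$ the Schur complement formulas give
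\begin{equation}\label{eq:schur}
\frac1{R_{jj}}=\chi(w)-M_{jj}-\mathbf a^TR^{(j)}\mathbf b,\qquad R_{jl}=R_{jj}(\mathbf a^TR^{(j)})_l,\qquad R^{(j)}_{ll'}=R_{ll'}-\frac{R_{lj}R_{jl'}}{R_{jj}} .
\end{equation}
For a deterministic matrix $B$, Burkholder's inequality, applied to the diagonal and to the two triangular parts, gives the standard bound
\begin{equation}\label{eq:bilin}
\E|\mathbf a^TB\mathbf b-\tau N^{-1}\Tr B|^p+\E|\mathbf a^TB\mathbf a-N^{-1}\Tr B|^p\le KN^{-p/2}\|B\|^p .
\end{equation}

Let $s(w)=N^{-1}\Tr R(w)$ and $\kappa=1-1/r$. Since $\|M\|\le K$, there is a constant $r_0>r$ such that, on $\mathcal G_N$ and for $|w|=r_0$,
\[
|s(w)-1/w|\le\kappa,\qquad|R_{jj}(w)|\ge c_0:=\frac1{2(r_0+K_0+3)} .
\]
Fix $w$ with $|w|=r$. On $\mathcal G_N$, $R$ is uniformly Lipschitz along the ray through $w$. We can thus choose a bounded number of deterministic points $w_0,\dots,w_m=w$ on this ray, with moduli decreasing from $r_0$ to $r$, so that between consecutive points $R_{jj}$ changes by at most $c_0$ and $s(w_l)-1/w_l$ by at most $\kappa/2$.

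\emph{Step 1: the diagonal entries are bounded below.} Put $K_1=K_0+K_0^2/c_0$ and
\[
\alpha_j=\big(M_{jj}+\mathbf a^TR^{(j)}\mathbf b-\tau N^{-1}\Tr R^{(j)}\big)\one\{\|R^{(j)}\|\le K_1\}.
\]
By \eqref{eq:bilin}, $\alpha_j(w_l)\approx0$, so typically $|\alpha_j(w_l)|\le1$ for all $l$. Suppose that $|R_{jj}(w_l)|\ge c_0$. By \eqref{eq:schur}, $R^{(j)}$, padded with zeros, is then a rank-one perturbation of $R$ and has norm at most $K_1$. Hence, at $w_l$,
\[
1/R_{jj}=\chi-\tau s-\alpha_j+O(1/N).
\]
If $|\alpha_j(w_l)|\le1$, this gives $|R_{jj}(w_l)|\ge2c_0$, and so $|R_{jj}(w_{l+1})|\ge c_0$. By induction, typically $|R_{jj}(w_l)|\ge c_0$ for all $l$. Consequently $R_{jj}(\chi-\tau s)\approx1$ at every $w_l$.

\emph{Step 2: one resolvent.} Averaging over $j$ and factorizing, we get
\[
\big(s(w_l)-1/w_l\big)\big(w_l-\tau s(w_l)\big)\approx0 .
\]
Typically all these products have modulus at most $\kappa(r-1)/2$. If $|s(w_l)-1/w_l|\le\kappa$, the second factor has modulus at least $r-1$. The first is then at most $\kappa/2$, and so at most $\kappa$ at $w_{l+1}$. By induction, typically $|w-\tau s(w)|\ge r-1$. Thus $s(w)\approx1/w$, and Step 1 gives $R_{jj}(w)\approx1/w$.

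\emph{Step 3: two resolvents.} Let $|w|=|w'|=r$ and $s_2=N^{-1}\Tr R(w)R(w')^T$. By \eqref{eq:schur}, typically
\[
\big(R(w)R(w')^T\big)_{jj}=R_{jj}(w)R_{jj}(w')\big(1+\mathbf a^TR^{(j)}(w)R^{(j)}(w')^T\mathbf a\big).
\]
By Steps 1 and 2 and \eqref{eq:bilin}, the left side is $\approx(1+s_2)/(ww')$. Average over $j$. Since $|ww'|=r^2>1$, we obtain $s_2\approx(ww'-1)^{-1}$, and then $(R(w)R(w')^T)_{jj}\approx(ww'-1)^{-1}$. The constants are uniform in $j,w,w'$, so Minkowski's inequality finishes the proof.
\end{proof}

From now on we condition on $J$ and assume that $\mathcal G_N$ holds.

\subsection{A linear Gaussian system}

With $\lambda$ from Lemma \ref{lem:chain}, let
\[
d\bar Z_t=\big(q\tilde X+(\beta M-\lambda_t)\bar Z_t\big)dt+\sigma_t\,dW_t,\qquad\bar Z_0=\tilde q\tilde X+\sqrt{1-\tilde q^2}\,\tilde Z .
\]
The triple $(\tilde X,\tilde Z,W)$ defines an isonormal Gaussian process $\mathsf g$ on $\mathcal H\otimes\R^N$, and $\bar Z_t=\Psi_t(M)\mathsf g$. For $\mathcal H$-valued $f_1,f_2$,
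\begin{equation}\label{eq:quad}
\big\|N^{-1}\ip{f_1(M)\mathsf g}{f_2(M)\mathsf g}-\ip{\hat f_1}{\hat f_2}\big\|_p\le K\epsilon_N[f_1]_r[f_2]_r .
\end{equation}
Indeed, the mean $N^{-1}\Tr f_1(M)f_2(M)^T$ is controlled by \eqref{eq:calc}. The operator $f_1(M)^Tf_2(M)$ has rank at most $N$, hence Hilbert--Schmidt norm at most $K\sqrt N[f_1]_r[f_2]_r$. Up to a constant, this bounds the $L^p$ norm of the centered Gaussian quadratic form.

Let $\bar\mu^N_t$ be defined like $\hat\mu^N_t$, with $(\tilde X,\bar Z)$ in place of $(X,Z)$.

\begin{lemma}\label{lem:lin}
For all $t\ge0$ and all $1$-Lipschitz $F$, $\|\bar\mu_t^N(F)-\xi_t(F)\|_p\le K\epsilon_N$.
\end{lemma}

\begin{proof}
\emph{The mean.} Fix $j$ and let $v_n\in\R^N$ be the $j$th row of $P_n(M)$. By \eqref{eq:calc}, $|v_n|\le Kr^n$ and $|\ip{v_n}{v_l}-\one_{n=l}|\le K\Delta_jr^{n+l}$. We claim that there are orthonormal vectors $u_n\in\R^N\oplus\ell^2$ with
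\[
|u_n-v_n|\le K\Delta_jr^{3n}\qquad(n\ge0).
\]
Let $c$ be small. If $\Delta_jr^{2n}\le c$, the Gram matrix of $v_0,\dots,v_n$ is within $1/2$ of the identity. Then the projection of $v_n$ onto the span of its predecessors has norm at most $K\Delta_jr^{2n}$, and $||v_n|-1|\le K\Delta_jr^{2n}$. For these $n$ take the Gram--Schmidt vectors. For the remaining $n$ take orthonormal vectors in the summand $\ell^2$, and use $Kr^n\le(K/c)\Delta_jr^{3n}$. This proves the claim.

Extend $\mathsf g$ to $\mathcal H\otimes(\R^N\oplus\ell^2)$, and build the chain \eqref{eq:zn} from the independent inputs $g^n=\mathsf g(\cdot\otimes u_n)$. For entire $f$ we have $(f(M)\mathsf g)^j=\sum_n\mathsf g(\hat f_n\otimes v_n)$, so by \eqref{eq:coef}
\[
\Big\|(f(M)\mathsf g)^j-\sum_ng^n(\hat f_n)\Big\|_2\le\sum_n|\hat f_n||u_n-v_n|\le K\Delta_j[f]_{r^4}.
\]
With \eqref{eq:decay}, this gives $\|(P_n(M)\bar Z_s)^j-z_s^n\|_2\le K\Delta_j$ for all $s\ge0$ and $n\le k+1$. Now $(P_n(M)\bar Z)^j$ satisfies the linear equations in \eqref{eq:chain}, with $\ip{v_n}{\tilde X}$ and $\ip{v_n}W$ in place of $x^n$ and $W^n$. For $n\le k$, its difference from $z^n$ therefore has drift of $L^2$ norm at most $K\Delta_j$ and diffusion coefficient at most $K\Delta_j$. By Doob's inequality, the supremum of the difference over $[t,t+T]$ has $L^2$ norm at most $K\Delta_j$. Also $\|\tilde X^j-x^0\|_2\le K\Delta_j$. Averaging over $j$ gives $|\E[\bar\mu^N_t(F)\mid J]-\xi_t(F)|\le K\epsilon_N$.

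\emph{The fluctuations.} Shift $\mathsf g$ by $h\in\mathcal H\otimes\R^N$. Then $P_n(M)\bar Z_s$ changes by $d_s=P_n(M)\Psi_s(M)h$. By \eqref{eq:decay}, \eqref{eq:calc} and the equation for $\bar Z$, we have $|d_t|^2+\int_t^{t+T}|\dot d_s|^2ds\le K|h|^2$. Hence $\sum_j\sup_{s\in[t,t+T]}|d^j_s|^2\le K|h|^2$, and $\bar\mu_t^N(F)$ changes by at most $KN^{-1/2}|h|$. Gaussian concentration completes the proof.
\end{proof}

\subsection{Comparison with the spherical system}

Put $Y=Z/\sqrt N$, $\bar Y=\bar Z/\sqrt N$, $x=X/\sqrt N$ and $\bar x=\tilde X/\sqrt N$. Then $|Y_t|=|x|=1$, and
\[
dY_t=\big(qx+(\beta M-\lambda^N_t)Y_t\big)dt+\frac{\sigma_t}{\sqrt N}\Pi_{Y_t}dW_t,\qquad\lambda_t^N=\beta A_t^N+qC^N_t+\frac{N-1}{2N}\sigma_t^2 .
\]
Note that $|\lambda^N_t|\le K$. The next lemma is the analogue of Lemma \ref{lem:gap} at finite $N$. Let
\[
E_{t,s}=\exp\int_s^t(\mu-\gamma-\lambda^N_u)\,du .
\]

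\begin{lemma}\label{lem:gapN}
For every $p$ there is $\epsilon_*>0$ with the following property. If $\epsilon_N\le\epsilon_*$, there is an event $\mathcal A$ with $\mathbb P(\mathcal A^c\mid J)\le Ke^{-cN}$ and $\|\one_{\mathcal A}E_{t,s}\|_p\le K$ for all $0\le s\le t$. In case (a) this holds for every general initial condition.
\end{lemma}

\begin{proof}
Recall that $\epsilon_N\le\epsilon_*$ forces $N\ge\epsilon_*^{-2}$. We will construct an It\^o process $y$ with $|y|\le K$ and
\begin{equation}\label{eq:lyap}
\text{drift of }y\ \ge\ \nu(\mu-\lambda^N_t)y_t+2b,\qquad d\langle\mathcal M\rangle_t\le KN^{-1}\sigma_t^2\,dt .
\end{equation}
Here $\mathcal M$ is the martingale part of $y$, $\nu\in\{1,2\}$, and $b>0$ is a constant. Choose a constant $\kappa>0$ with $2\kappa|\mu-\lambda^N_t|\le b$, and let $\varsigma=\inf\{t:y_t\le-\kappa/2\}$. It\^o's formula for $\log(y+\kappa)$ gives, on $\{\varsigma=\infty\}$,
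\[
\nu\int_s^t(\mu-\lambda_u^N)\,du\le K+K(t-s)/N-(\mathcal M'_t-\mathcal M'_s),\qquad\mathcal M'_t=\int_0^{t\wedge\varsigma}\frac{d\mathcal M_u}{y_u+\kappa}.
\]
Since $d\langle\mathcal M'\rangle_t\le K\,dt/N$, the exponential martingale yields
\[
\|\one_{\varsigma=\infty}E_{t,s}\|_p\le Ke^{(Kp/N-\gamma)(t-s)}\le K .
\]
It remains to construct $y$ and to estimate the probability of $\{\varsigma<\infty\}$. Let $B=\beta M-\mu$. By \eqref{eq:calc}, $\|e^{tB}\|\le Ke^{-4\gamma t}$.

\emph{Case (a).} Let $Q$ be the orthogonal projection onto $\{x,Mx,\dots,M^{l-1}x\}^\perp$, and put
\[
H=\int_0^\infty e^{tB^T}Qe^{tB}\,dt,\qquad y_t=\ip{Y_t}{HY_t}\ge0 .
\]
Then $\|H\|\le K$, $B^TH+HB=-Q$ and $\varsigma=\infty$. The drift of $y$ is at least
\[
2(\mu-\lambda_t^N)y_t-1-2q|Hx|+\sigma_t^2N^{-1}(\Tr H-\|H\|).
\]
We have $|Qe^{tB}x|\le\min\{Ke^{-4\gamma t},\sum_{n\ge l}(Kt)^n/n!\}$. So $|Hx|\to0$ as $l\to\infty$, uniformly in $N$ and $x$. Since $I-Q$ has rank at most $l$, \eqref{eq:calc} gives $N^{-1}\Tr H\ge\Theta(\mu)-K\epsilon_N-Kl/N$. Choose $l$ large and then $\epsilon_*$ small. By \eqref{eq:mu}, we obtain \eqref{eq:lyap} with $\nu=2$, and we take $\mathcal A$ to be the whole space.

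\emph{Case (b).} Let $u=-B^{-1}x$, $v=-(B^T)^{-1}u$ and $y_t=\ip v{Y_t}$. As in Lemma \ref{lem:gap}, the drift of $y$ is at least
\[
(\mu-\lambda_t^N)y_t+|u|(q|u|-1).
\]
By \eqref{eq:calc}, $N^{-1}\E[|B^{-1}\tilde X|^2\mid J]=U(\mu)+O(\epsilon_N)$. By \eqref{eq:mu} and Gaussian concentration, $q|u|\ge1+c$ outside an event of probability $Ke^{-cN}$ that is determined at time zero. We discard this event, and then \eqref{eq:lyap} holds with $\nu=1$. Since $\ip vx=|u|^2\ge0$ and $\tilde Z$ is independent of $v$, \eqref{eq:init} gives $y_0\ge-\kappa/4$ outside another event of probability $Ke^{-cN}$.

Fix $0<\kappa'<\min(b,\kappa/12)$. By the exponential martingale inequality and the decay of $\sigma$,
\[
\mathbb P\Big(\sup_{l\in\mathbb N_0}\ \sup_{t\in[l,l+1]}|\mathcal M_t-\mathcal M_l|>\kappa'\ \Big|\ J\Big)\le\sum_{l\ge0}2(2+l)^{-cN}\le Ke^{-cN}.
\]
Let $\mathcal A$ be the complement of the three exceptional events. On $\mathcal A$ we have $|\mathcal M_t-\mathcal M_s|\le\kappa'(t-s+3)$ for all $s\le t$. Suppose that $\varsigma<\infty$, and let $s$ be the last earlier time with $y_s=-\kappa/4$. The drift of $y$ is at least $b$ on $[s,\varsigma]$. Hence
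\[
-\kappa/4=y_\varsigma-y_s\ge(b-\kappa')(\varsigma-s)-3\kappa'>-\kappa/4,
\]
which is impossible. So $\varsigma=\infty$ on $\mathcal A$.
\end{proof}

Put $\epsilon(t)=\epsilon_N$ for the initial condition \eqref{eq:init}, and $\epsilon(t)=\epsilon_N+e^{-\gamma t/2}$ for a general initial condition in case (a). In both cases
\begin{equation}\label{eq:slow}
\epsilon(t)\le K,\qquad\epsilon(t)\le\epsilon(s)\le e^{\gamma(t-s)/2}\epsilon(t)\quad(s\le t).
\end{equation}

\begin{proposition}\label{prop:comp}
Let $\delta_t=\lambda_t^N-\lambda_t$. For every $p\in[2,\infty)$ and all $t\ge0$,
\[
\|Y_t-\bar Y_t\|_p+\|\delta_t\|_p\le K\epsilon(t).
\]
\end{proposition}

\begin{proof}
The left side is bounded by a constant, so we may assume that $\epsilon_N$ is small. For a given $p$, Lemma \ref{lem:gapN} is used with finitely many exponents, and we take $\mathcal A$ for the largest.

\emph{Step 1: removal of the noise.} Let $dW^\parallel=\ip Y{dW}$, a one-dimensional Brownian motion. Define $\check Y$ by
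\[
\check Y_t-\bar Y_t=\phi_{t,0}(M)(Y_0-\bar Y_0)+q\int_0^t\phi_{t,s}(M)(x-\bar x)\,ds-\frac1{\sqrt N}\int_0^t\sigma_s\phi_{t,s}(M)Y_s\,dW^\parallel_s .
\]
We have $\|x-\bar x\|_p\le KN^{-1/2}$. The same bound holds for $\|Y_0-\bar Y_0\|_p$ under \eqref{eq:init}, and this norm is at most $K$ in general. By \eqref{eq:decay}, \eqref{eq:calc} and the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{eq:check}
\|\check Y_t-\bar Y_t\|_p\le K\epsilon(t).
\end{equation}
The process $\check Y$ has the same initial value and martingale part as $Y$, and its drift is $qx+(\beta M-\lambda_t)\check Y_t$. Thus $D=Y-\check Y$ is continuously differentiable, with
\begin{equation}\label{eq:D}
\dot D_t=(\beta M-\lambda^N_t)D_t-\delta_t\check Y_t,\qquad D_0=0 .
\end{equation}

\emph{Step 2: an energy inequality.} Put $\rho_t=1-|\check Y_t|^2$. By \eqref{eq:quad}, \eqref{eq:check} and Lemma \ref{lem:chain}, both $\rho_t$ and
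\[
\beta\ip{\check Y_t}{M\check Y_t}+q\ip{\check Y_t}x+\sigma_t^2/2-\lambda_t
\]
have $L^p$ norm at most $K\epsilon(t)$. Since $|D_t|\le|Y_t|+|\check Y_t|\le2+|\rho_t|$, it follows that
\begin{equation}\label{eq:delta}
|\delta_t|\le K|D_t|+\vartheta_t,\qquad\text{where }\|\vartheta_t\|_p\le K\epsilon(t)\text{ for every }p .
\end{equation}
The constraint $|Y_t|=1$ gives $2\ip{\check Y_t}{D_t}=\rho_t-|D_t|^2$. Hence \eqref{eq:D} and \eqref{eq:delta} imply
\begin{align}
\frac d{dt}|D_t|^2&=2\beta\ip{D_t}{MD_t}-(\lambda_t^N+\lambda_t)|D_t|^2-\delta_t\rho_t\notag\\
&\le2\beta\ip{D_t}{MD_t}-(\lambda_t^N+\lambda_t-\gamma)|D_t|^2+K(\rho_t^2+\vartheta_t^2).\label{eq:energy}
\end{align}

\emph{Step 3: the quadratic form of $M$ at $D_t$.} Let $f_u(\zeta)=e^{u(\beta\zeta-\mu+\gamma)}$, so that $[f_u]_r\le e^{-3\gamma u}$. Solving \eqref{eq:D} pathwise gives
\[
D_t=-\int_0^t\delta_sE_{t,s}V_{t,s}\,ds,\qquad V_{t,s}=f_{t-s}(M)\check Y_s .
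\]
Put $v_{t,s}=f_{t-s}(L)\hat\Psi_s$. By \eqref{eq:quad} and \eqref{eq:check},
\[
\ip{V_{t,s}}{(M-\omega)V_{t,s'}}=\ip{v_{t,s}}{(L-\omega)v_{t,s'}}+\mathcal R_t(s,s'),
\]
where, for every $p$,
\[
\|\mathcal R_t(s,s')\|_p\le Ke^{-3\gamma(2t-s-s')}\big(\epsilon(s)+\epsilon(s')\big).
\]
The weights $\delta_sE_{t,s}$ are random, but they are real scalars. So \eqref{eq:diss} applies, for each realization, to the vector $\int_0^t\delta_sE_{t,s}v_{t,s}\,ds$. Therefore
\begin{equation}\label{eq:Xi}
\ip{D_t}{MD_t}\le\omega|D_t|^2+\Xi_t,\qquad\Xi_t=\int_0^t\!\!\int_0^t|\delta_s\delta_{s'}|\,E_{t,s}E_{t,s'}|\mathcal R_t(s,s')|\,ds\,ds' .
\end{equation}

\emph{Step 4: two iterations.} By Lemma \ref{lem:gap} and $\mu-\beta\omega\ge4\gamma$,
\[
\exp\int_s^t(2\beta\omega+\gamma-\lambda_u-\lambda^N_u)\,du\le Ke^{-6\gamma(t-s)}E_{t,s}.
\]
Inserting \eqref{eq:Xi} in \eqref{eq:energy} and integrating, we get
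\begin{equation}\label{eq:gron}
|D_t|^2\le K\int_0^te^{-6\gamma(t-s)}E_{t,s}\big(\Xi_s+\rho_s^2+\vartheta_s^2\big)\,ds .
\end{equation}
Suppose that for some $\alpha\in[0,1/2]$ we have $\|\delta_t\|_p\le K\epsilon(t)^\alpha$ for all $t$ and $p$. H\"older's inequality, Lemma \ref{lem:gapN} and \eqref{eq:slow} give $\|\one_{\mathcal A}\Xi_t\|_p\le K\epsilon(t)^{1+2\alpha}$. The same tools applied to \eqref{eq:gron} give $\|\one_{\mathcal A}D_t\|_p\le K\epsilon(t)^{\alpha+1/2}$. Since $D_t$ has bounded moments, $\|\one_{\mathcal A^c}D_t\|_p\le Ke^{-cN}$. With \eqref{eq:delta} we conclude that
\[
\|D_t\|_p+\|\delta_t\|_p\le K\epsilon(t)^{\alpha+1/2}\qquad\text{for all }t\text{ and }p .
\]
The hypothesis holds with $\alpha=0$, because $\delta$ is bounded. It therefore holds with $\alpha=1/2$, and a second application gives the exponent $1$. Together with \eqref{eq:check}, this proves the proposition.
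\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
The statements on the chain and on $\epsilon_N$ follow from Lemmas \ref{lem:chain} and \ref{lem:rmt}. By the Cauchy--Schwarz inequality,
\[
|\hat\mu^N_t(F)-\bar\mu_t^N(F)|\le|x-\bar x|+\sum_{n=0}^k\Big(\sum_{j=1}^N\sup_{s\in[t,t+T]}\big|\big(P_n(M)(Y_s-\bar Y_s)\big)^j\big|^2\Big)^{1/2}.
\]
Moreover
\[
d(Y_s-\bar Y_s)=\big((\beta M-\lambda_s)(Y_s-\bar Y_s)-\delta_sY_s+q(x-\bar x)\big)ds-N^{-1/2}\sigma_sY_s\,dW_s^\parallel .
\]
By Proposition \ref{prop:comp} and Minkowski's inequality, the value at time $t$ and the drift contribute at most $K\epsilon(t)$ in $L^p$. For the martingale part we use the $\ell^2$-valued Doob inequality \cite[Section 3.2]{HNVW}: for martingales $\mathcal M^j$ and $1<p<\infty$,
\[
\Big\|\Big(\sum_j\sup_{s\le T}|\mathcal M_s^j|^2\Big)^{1/2}\Big\|_p\le K_p\Big\|\Big(\sum_j|\mathcal M_T^j|^2\Big)^{1/2}\Big\|_p .
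\]
With the Burkholder--Davis--Gundy inequality, it bounds this contribution by $KN^{-1/2}$. Lemma \ref{lem:lin} now gives \eqref{eq:main} and (ii).

If the couplings have moments of order $2p$ for some $p>2$, then \eqref{eq:main} and Lemma \ref{lem:rmt} give $\E[\one_{\mathcal G_N}|\hat\mu_t^N(F)-\xi_t(F)|^p]\le KN^{-p/2}$, which is summable. Almost sure convergence follows from the Borel--Cantelli lemma, applied to a countable convergence-determining family of bounded Lipschitz functions.
\end{proof}

\section{Proof of the Spectral Representation}

\subsection{Fourier analysis on the half-line}

For $\tau\ne0$ the chain is not stationary in $n$, so Herglotz's theorem does not apply. The reflection identity \eqref{eq:reflect} takes its place.

\begin{proof}[Proof of Lemma \ref{lem:spec}]
For a prescribed continuous real $\lambda$, the equations \eqref{eq:spec} are linear. Differentiating \eqref{eq:Psi} shows that their solution is
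\[
m_t(\theta)=a_t(\zeta_\theta),\qquad\mathcal K_t(\theta,\theta')=\Psi_t(\zeta_\theta)\cdot\overline{\Psi_t(\zeta_{\theta'})},
\]
where the dot is the bilinear extension of the inner product of $\mathcal H$. We evaluate \eqref{eq:C} and \eqref{eq:A} on this solution. By \eqref{eq:coef} on the unit circle, $C_t=\ip{\hat a_t}{e_0}$, and
\[
\varphi(\theta)\Psi_t(\zeta_\theta)=\sum_{n\in\mathbb Z}\psi_ne^{in\theta},\qquad\psi_n:=(\hat\Psi_t)_n\in\mathcal H .
\]
By Parseval's identity and \eqref{eq:reflect},
\[
\frac1{2\pi}\int_{\mathbb S^1}\cos\theta\,|\varphi(\theta)|^2\mathcal K_t(\theta,\theta)\,d\theta=\sum_{n\in\mathbb Z}\psi_n\cdot\psi_{n+1}=\sum_{n\ge0}(1+\tau^{2n+3})\,\psi_n\cdot\psi_{n+1}.
\]
On the other hand,
\[
\psi_n\cdot\psi_{n+1}=\frac1{4\pi^2}\iint\varphi(\theta)\overline{\varphi(\theta')}\,e^{i\theta'}e^{in(\theta'-\theta)}\mathcal K_t(\theta,\theta')\,d\theta\,d\theta' .
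\]
Summing a geometric series shows that the term subtracted in \eqref{eq:A} is $\sum_{n\ge0}\tau^{2n+3}\psi_n\cdot\psi_{n+1}$. Hence
\[
A_t=\omega\sum_{n\ge0}\psi_n\cdot\psi_{n+1}=\ip{\hat\Psi_t}{L\hat\Psi_t}.
\]
The closure relation $\lambda_t=\beta A_t+qC_t+\sigma_t^2/2$ is therefore exactly \eqref{eq:fixed}, which has a unique global solution by Lemma \ref{lem:chain}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
The identities follow from the preceding proof and \eqref{eq:cov}. By \eqref{eq:quad} and \eqref{eq:decay},
\[
\|\ip{\bar Y_t}{M\bar Y_t}-A_t\|_p+\|\ip{\bar Y_t}{\bar x}-C_t\|_p\le K\epsilon_N .
\]
By Proposition \ref{prop:comp} and H\"older's inequality, replacing $(\bar Y_t,\bar x)$ by $(Y_t,x)$ costs at most $K\epsilon(t)$.
\end{proof}

\subsection{The stationary regime}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
Assumption (S) holds. The properties of $U$ and $\Theta$ listed before \eqref{eq:mu} give existence and uniqueness of $\lambda_*$. Enlarge $\mathcal H$ to $\R^2\oplus L^2(\R)$, extending $\Psi_t$ by zero, and put
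\[
\Phi_t=\Big(q(\lambda_*-\beta L)^{-1}e_0,\ 0,\ \big(\sigma e^{(t-s)(\beta L-\lambda_*)}e_0\one_{s\le t}\big)_{s\in\R}\Big).
\]
Then $|\Phi_t|^2=q^2U(\lambda_*)+\sigma^2\Theta(\lambda_*)=1$. By \eqref{eq:resL}, the first component of $\Phi_t$ has inner product $C_*$ with $e_0$. Differentiating $|\Phi_t|^2$ as in \eqref{eq:mass} gives $\ip{\Phi_t}{L\Phi_t}=A_*$. The function $Q_*(s)=\ip{\Phi_t}{\Phi_{t+s}}$ does not depend on $t$, and \eqref{eq:diss} gives $|Q_*(s)-q^2U(\lambda_*)|\le Ke^{-(\lambda_*-\beta\omega)s}$.

The source terms cancel in the difference $d_t=\hat\Psi_t-\Phi_t$, so $\dot d_t=\beta Ld_t-\lambda_t\hat\Psi_t+\lambda_*\Phi_t$. Since both vectors have norm one, $\ip{\hat\Psi_t}{d_t}=-\ip{\Phi_t}{d_t}=|d_t|^2/2$. Therefore
\[
\frac d{dt}|d_t|^2\le(2\beta\omega-\lambda_t-\lambda_*)|d_t|^2,
\]
and Lemma \ref{lem:gap} gives $|d_t|\le Ke^{-ct}$. Hence
\[
|A_t-A_*|+|C_t-C_*|+|\ip{\hat\Psi_t}{\hat\Psi_{t+s}}-Q_*(s)|\le Ke^{-ct}.
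\]
Finally, \eqref{eq:quad} and Proposition \ref{prop:comp} give $\|\ip{Y_t}{Y_{t+s}}-\ip{\hat\Psi_t}{\hat\Psi_{t+s}}\|_p\le K\epsilon(t)$. Together with Theorem \ref{thm:spec}, this proves the corollary.
\end{proof}

\end{document}
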